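\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\one}{\mathbf{1}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\ps}{\boldsymbol{\psi}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{claim}{Claim A}
\numberwithin{equation}{section}

\begin{document}

\title{Thresholds for Distributed Estimation over Wireless Sensor Networks:\\
a Counterexample and a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

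\begin{abstract}
The threshold problem of the distributed estimator of Fischione, Speranzon,
Johansson and Sangiovanni-Vincentelli is re-examined. Their main theorem
asserts that the sum of the thresholds is maximized where all the stability
constraints are tight. This is shown to be false, already on a line of four
nodes. A corrected theorem, with the product in place of the sum, is proved for
every network by a short argument from matrix scaling. The thresholds
themselves are unchanged. No power mean of nonzero order can replace the
product on all networks. When a node is not counted among its own two-hop
neighbors, as in the original proofs, the sum problem is solved exactly: its
supremum is proportional to the independence number of the two-hop graph, and
is attained if and only if that graph is a disjoint union of cliques.
\end{abstract}

\section{Introduction}

Sensor nodes can track a common signal by mixing fresh measurements with the
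past estimates of their neighbors. Past estimates reduce the noise, but they
also feed errors back into the network, so their weights must be limited. In
the estimator of Fischione, Speranzon, Johansson and
Sangiovanni-Vincentelli~\cite{FSJS}, node $i$ keeps the squared norm of these
weights below a threshold $\psi_i$. The thresholds obey one stability
constraint per node. The main theorem of that paper~\cite[Theorem~4.1]{FSJS}
states that their sum has a global maximum, found by turning every constraint
into an equation. The argument goes through a perturbation step, a Jacobian
estimate and Lagrange duality.

This paper does not give a simpler proof of that statement at full strength,
because \emph{the statement is false}. On a lossless line of four nodes the
equations have exactly one solution, and explicit feasible thresholds have a
larger sum (Example~\ref{ex:line}). The definition of the constraints
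in~\cite{FSJS} can be read in two ways, and the example applies to both.

We prove two replacements. Under both readings and on every network, the
equations have exactly one positive solution, which is the unique global
maximizer of the \emph{product} of the thresholds (Theorem~\ref{thm:product}).
The proof consists of one minimization and the inequality $\ln x\le x-1$. Under
the reading used in the proofs of~\cite{FSJS}, we also determine all networks
for which the original statement is true, and prove it for them
(Theorem~\ref{thm:sum}). No result of~\cite{FSJS} is used.

\subsection{Related Work}

The estimator was introduced for lossless links in~\cite{SFJS} and extended to
lossy links in~\cite{FSJS}. A similar reduction to equations is announced
in~\cite{IPSN}, and Fast-Lipschitz optimization~\cite{JFW} gives qualifying
conditions for reductions of this kind. Our counterexample addresses only the
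formulation in~\cite{FSJS}. We know of no earlier correction of it.

The tools below are classical. After taking square roots, the equations ask for
a symmetric scaling of a matrix to doubly stochastic form. Existence and
uniqueness of such scalings are known from the work of Brualdi, Parter and
Schneider~\cite{BPS}, Marshall and Olkin~\cite{MO}, and Csima and
Datta~\cite{CD}. Our proof of Theorem~\ref{thm:product} specializes the
variational method of~\cite{MO}, in its logarithmic barrier form, which
Idel~\cite[Section~3.2]{Idel} traces back to Gorman. Maximizing a product is
the proportional fairness criterion of~\cite{KMT}.

The upper bound in Theorem~\ref{thm:sum} is a weighted Caro--Wei inequality,
used for instance by Mannor and Shamir~\cite{MS}. We derive it by Boppana's
random ordering argument, in the weighted form of Emek et al.~\cite{Emek};
see~\cite[Lemma~2]{BHR}. It is also classical that the unweighted inequality is
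tight only for disjoint unions of cliques~\cite[Section~1.1]{BHR}. Our
contribution is the counterexample, and the use of these tools to settle what
the thresholds of~\cite{FSJS} optimize.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:thresholds}
proves the corrected theorem and treats the local computation of the
thresholds. Section~\ref{sec:performance} contains the counterexample and the
analysis of the sum. Section~\ref{sec:conclusions} concludes.

\subsection{Notation}

The symbols $\preceq$ and $\succ$ compare vectors entry by entry. The all-ones
vector is $\one$, and $\one_S$ is the indicator vector of a set $S$. The
spectral norm is $\|\cdot\|$. A set of vertices of a graph $\cH$ is independent
if it contains no edge, and $\alpha(\cH)$ is the largest size of such a set. We
write $\gamma$ for the constant $\gamma_{\max}\in(0,1)$ of~\cite{FSJS}.

\section{Problem Formulation}\label{sec:problem}

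Fix a network of $N>1$ nodes, a time instant and a realization of the packet
losses. Let $\cN_i$ consist of node $i$ and the nodes whose packets reach it.
Write $i\sim j$ if $i\ne j$ and $\cN_i\cap\cN_j\ne\emptyset$. This relation is
symmetric even when the losses are not. It defines the \emph{two-hop graph}
$\cH$.

A vector $\ps\succ0$ is \emph{feasible} if
\begin{equation}\label{eq:constraints}
 \psi_i+\sqrt{\psi_i}\sum_{j\in\Theta_i}\sqrt{\psi_j}\le\gamma,
 \qquad i=1,\dots,N.
\end{equation}
In~\cite{FSJS}, $\Theta_i$ is defined as the union of $\{j:j\sim i\}$ and
$\cN_i$. Every $j\in\cN_i$ other than $i$ already satisfies $j\sim i$, so the
union adds only $i$ itself. However, the derivatives
in~\cite[Lemmas~4.3 and~4.4]{FSJS} are computed with $i\notin\Theta_i$. To cover
both readings, we set
\[
 c=1\ \text{ if }\Theta_i=\{j:j\sim i\},\qquad
 c=2\ \text{ if }\Theta_i=\{j:j\sim i\}\cup\{i\}.
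\]
Results hold for both values unless $c$ is specified. The statement under
examination, \cite[Theorem~4.1]{FSJS}, is the following.

\begin{claim}
The function $\one^T\ps$ has a global maximizer on the feasible set, and this
maximizer is the solution of the system obtained by imposing equality
in~\eqref{eq:constraints}.
\end{claim}

Put $y_i=\sqrt{\psi_i/\gamma}$. Let $\M$ be the symmetric matrix with
$M_{ii}=c$, with $M_{ij}=1$ for $i\sim j$, and with zeros elsewhere.
Then~\eqref{eq:constraints} reads $y_i(\M\y)_i\le1$, and we call $\y$ feasible
when $\ps$ is. The system in Claim~A becomes
\begin{equation}\label{eq:tight}
 y_i(\M\y)_i=1,\qquad i=1,\dots,N.
\end{equation}

\section{Computation of the Thresholds}\label{sec:thresholds}

We first identify a problem that~\eqref{eq:tight} does solve, and then show how
the nodes can find the solution.

\subsection{Equality Constraints}

\begin{theorem}\label{thm:product}
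For every network, \eqref{eq:tight} has exactly one positive solution $\y^*$.
The thresholds $\psi_i^*=\gamma(y_i^*)^2$ are the unique global maximizer of
$\prod_i\psi_i$ on the feasible set.
\end{theorem}

We begin with existence.

\begin{lemma}\label{lem:existence}
System~\eqref{eq:tight} has a positive solution.
\end{lemma}

\begin{proof}
For $\y\succ0$, let
\[
 F(\y)=\tfrac12\y^T\M\y-\sum_i\ln y_i\ \ge\
 \sum_i\bigl(\tfrac12y_i^2-\ln y_i\bigr).
\]
Each term on the right is positive and tends to infinity as $y_i\to0$ or
$y_i\to\infty$. Hence $F$ attains a minimum, at which
$0=\partial F/\partial y_i=(\M\y)_i-1/y_i$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Let $\y^*$ be any positive solution. The nonnegative matrix
$B_{ij}=y_i^*M_{ij}y_j^*$ has all row and column sums equal to one. For a
feasible $\y$, put $r_i=y_i/y_i^*$. Since $\ln x\le x-1$,
\[
 \sum_i\ln\frac{\psi_i}{\psi_i^*}
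 =\sum_{i,j}B_{ij}\ln(r_ir_j)
 \le\sum_{i,j}B_{ij}(r_ir_j-1)
 =\sum_i y_i(\M\y)_i-N\le0 .
\]
As $B_{ii}>0$, equality forces $r_i^2=1$ for all $i$, that is, $\y=\y^*$. So
every positive solution is the unique maximizer of the product. In particular,
there is only one.
\end{proof}

It follows that no threshold of $\ps^*$ can be raised feasibly without lowering
another. We also recover the lower bound of~\cite[Corollary~4.5]{FSJS}, through
which the thresholds enter the variance analysis of that paper.

\begin{corollary}\label{cor:lower}
For all $i$,
$\psi_i^*\ge\frac{\gamma}{4}\bigl(\sqrt{|\Theta_i|^2+4}-|\Theta_i|\bigr)^2$.
\end{corollary}

\begin{proof}
By~\eqref{eq:tight}, $\y^*\preceq\one$, and therefore
$1\le(y_i^*)^2+|\Theta_i|\,y_i^*$. Solve for $y_i^*$.
\end{proof}

\begin{remark}
Stability needs only feasibility. Suppose that row $i$ of the weight matrix $\K$
is supported on $\cN_i$ and has squared norm at most $\psi_i$, with $\ps$
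feasible. By Cauchy--Schwarz, $|(\K\K^T)_{ij}|\le M_{ij}\sqrt{\psi_i\psi_j}$.
The absolute row sums of $\K\K^T$ are then at most $\gamma$, so
$\|\K\|\le\sqrt\gamma<1$. The square root is absent
from~\cite[Proposition~3.3]{FSJS}. For $c=1$ it is needed, as is seen on a
complete network with every row of $\K$ equal to $(\sqrt{\gamma/N},0,\dots,0)$.
\end{remark}

\subsection{Distribution of the Computation}

Let each node solve its own equation in~\eqref{eq:tight} with the other
variables held fixed. This gives the map
\[
 T_i(\y)=g\Bigl(\sum_{j\sim i}y_j\Bigr),\qquad
 g(x)=\frac{\sqrt{x^2+4c}-x}{2c}.
\]
This is the component solution method~\cite{BT}; to our recollection, an update
of this form already appears in~\cite{SFJS}. As is common in matrix
scaling~\cite[Section~3.3]{Idel}, we measure errors logarithmically, by
$d(\y,\z)=\max_i|\ln(y_i/z_i)|$.

\begin{proposition}
Let $D$ be the maximum degree of $\cH$ and $q=D/\sqrt{D^2+4c}<1$. If
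$\y(0)=\one$ and $\y(k+1)=\T(\y(k))$, then
$d(\y(k),\y^*)\le q^k\,d(\one,\y^*)$. Moreover, $\y(k)$ is feasible for every
odd $k$.
\end{proposition}

\begin{proof}
The map $\T$ sends $(0,1]^N$ into itself and fixes $\y^*$. Take $\y,\z$ in this
set. If $i$ is isolated, $T_i$ is constant. Otherwise $\sum_{j\sim i}y_j$ and
$\sum_{j\sim i}z_j$ lie in $(0,D]$, and their logarithms differ by at most
$d(\y,\z)$. On that interval,
\[
 \frac{\mathrm{d}\ln g(x)}{\mathrm{d}\ln x}=-\frac{x}{\sqrt{x^2+4c}}\in[-q,0).
\]
Hence $d(\T(\y),\T(\z))\le q\,d(\y,\z)$, which gives the rate. Since $\T$
reverses order and $\y^*\preceq\y(0)$, we have $\y(k)\preceq\y^*$ for odd $k$.
Any positive vector below $\y^*$ is feasible.
\end{proof}

\section{Performance Analysis}\label{sec:performance}

We now evaluate $\ps^*$ by the criterion of Claim~A. Its competitors give almost
everything to nodes that do not constrain one another.

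\begin{lemma}\label{lem:independent}
If $S$ is independent in $\cH$, then $(\gamma/c)\one_S$ is a limit of feasible
vectors $\ps$.
\end{lemma}

\begin{proof}
For $0<\varepsilon<1/N$, set $y_i=(1-N\varepsilon)/\sqrt c$ on $S$ and
$y_i=\varepsilon$ elsewhere. If $i\in S$, then
$y_i(\M\y)_i\le(1-N\varepsilon)^2+(1-N\varepsilon)N\varepsilon\le1$. If
$i\notin S$, then
$y_i(\M\y)_i\le\varepsilon(c\varepsilon+N-1)\le N\varepsilon\le1$. Let
$\varepsilon\to0$.
\end{proof}

\subsection{A Counterexample}

For $m\ge2$, let $\cG_m$ be the network made of $m$ mutually linked hubs, each
with one leaf attached. Links are bidirectional and lossless. In its two-hop
graph, two distinct nodes are adjacent unless both are leaves.

\begin{proposition}\label{prop:false}
Claim~A is false on $\cG_m$ for every $m\ge2$ and both values of $c$. The ratio
of the supremum of $\one^T\ps$ to $\one^T\ps^*$ tends to infinity with $m$.
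\end{proposition}

\begin{proof}
Put
\begin{equation}\label{eq:ab}
 s=\sqrt{\frac{c}{c+m-1}}<1,\qquad a=\frac1{\sqrt{c+ms}},\qquad b=sa .
\end{equation}
Then $a(ca+mb)=1$ and $b\bigl((c+m-1)b+ma\bigr)=1$. By the uniqueness in
Theorem~\ref{thm:product}, $\y^*$ equals $a$ on the leaves and $b$ on the hubs.
Thus $\one^T\ps^*=\gamma m(1+s^2)/(c+ms)$. The leaves are independent, so by
Lemma~\ref{lem:independent} the supremum is at least $\gamma m/c$. The ratio is
therefore at least
\[
 \frac{1+ms/c}{1+s^2}.
\]
This exceeds one because $m/c\ge1>s$, and it diverges because $ms\to\infty$.
\end{proof}

\begin{example}\label{ex:line}
The network $\cG_2$ is the line of four nodes.

For $c=1$, we have $\one^T\ps^*=3(\sqrt2-1)\gamma<1.25\,\gamma$. The vector
$\y=(0.9,\,0.1,\,0.1,\,0.9)^T$ has $y_i(\M\y)_i=0.99$ at the ends and $0.2$ in
the middle. It is feasible, and $\one^T\ps=1.64\,\gamma$.

For $c=2$, we have $\one^T\ps^*=5\gamma/(3+\sqrt6)<0.92\,\gamma$. The vector
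$\y=(0.7,\,0.01,\,0.01,\,0.7)^T$ has $y_i(\M\y)_i=0.994$ at the ends and
$0.0143$ in the middle. It is feasible, and $\one^T\ps=0.9802\,\gamma$.
\end{example}

\begin{remark}
Two steps fail in the proof of~\cite[Lemma~4.3]{FSJS}. First, the existence of a
maximizer is deduced from feasibility, although the feasible set is not closed.
Second, in the notation used there, $\mathbf f(\z)\preceq\mathbf f(\mathbf t^*)$
is deduced from $\mathbf t^*\preceq\z$. But $f_j$ was chosen to increase in its
$j$-th variable, and for $j\in\Theta_i$ that variable is lowered.
\end{remark}

\subsection{The Sum of the Thresholds}

For $c=1$, the range of validity of Claim~A can be described exactly.

\begin{theorem}\label{thm:sum}
Let $c=1$. The supremum of $\one^T\ps$ on the feasible set is
$\gamma\,\alpha(\cH)$. It is attained if and only if every connected component
of $\cH$ is complete, and then $\ps^*$ is the only maximizer. Thus Claim~A holds
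for these networks and for no others.
\end{theorem}

\begin{proof}
Let $\y$ be feasible. Give the nodes independent exponential times $\tau_i$ with
rates $y_i$, and let
\[
 I=\{i:\ \tau_i<\tau_j\text{ for all }j\sim i\}.
\]
The set $I$ is independent in $\cH$, and
\[
 \Pr(i\in I)=\int_0^\infty y_i\,e^{-t(\M\y)_i}\,\mathrm{d}t
 =\frac{y_i}{(\M\y)_i}\ge y_i^2,
\]
with equality exactly when the $i$-th constraint is tight. Summing over $i$,
\begin{equation}\label{eq:chain}
 \one^T\ps/\gamma\ \le\ \mathbb{E}|I|\ \le\ \alpha(\cH).
\end{equation}
Together with Lemma~\ref{lem:independent}, this gives the supremum.

If every component is complete, then almost surely $I$ has one node in each,
and $|I|=\alpha(\cH)$. So $\y$ is optimal exactly when all constraints are
tight, that is, when $\y=\y^*$.

Otherwise $\alpha(\cH)$ exceeds the number of components. List the nodes of each
component so that all but the first have an earlier neighbor. With positive
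probability the times occur in the listed order, and then $I$ has just one node
per component. Hence the second inequality in~\eqref{eq:chain} is strict for
every feasible $\y$.
\end{proof}

For a connected network with bidirectional lossless links, $\cH$ joins the nodes
at distance one or two. For such a network and $c=1$, Claim~A is therefore true
precisely when the diameter is at most two.

\subsection{Other Objectives}

For real $p\ne0$, let $\mu_p(\ps)=\bigl(N^{-1}\sum_i\psi_i^p\bigr)^{1/p}$.
Claim~A concerns $p=1$, while Theorem~\ref{thm:product} concerns the geometric
mean, which is the limit $p\to0$. Within this family, no other correction works
on all networks.

\begin{proposition}
Fix a real $p\ne0$. For all sufficiently large $m$, $\ps^*$ does not maximize
$\mu_p$ on the feasible set of $\cG_m$.
\end{proposition}

\begin{proof}
We use~\eqref{eq:ab}. If $p>0$, then $\mu_p(\ps^*)\le\gamma a^2$, which tends to
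zero as $m\to\infty$. By Lemma~\ref{lem:independent} applied to the leaves, the
supremum of $\mu_p$ is at least $2^{-1/p}\gamma/c$.

If $p<0$, keeping only the hub terms gives
$\mu_p(\ps^*)\le2^{-1/p}\gamma b^2$, and $b^2\le s/m\le\sqrt c\,m^{-3/2}$. The
row sums of $\M$ are at most $2m+1$, so $\ps=\gamma\one/(2m+1)$ is feasible. Its
mean $\gamma/(2m+1)$ is larger when $m$ is large.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

The thresholds proposed in~\cite{FSJS} are well defined on every network and can
be computed by local updates. They always maximize the product, but they can
miss the supremum of the sum by an arbitrarily large factor. The correction thus
changes the justification of the thresholds and leaves their values as they
were.

For $c=2$ we have refuted Claim~A, but we have not classified the networks on
which it holds. Nor have we determined which feasible thresholds minimize the
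estimation error itself. Both questions are left open here.

\end{document}
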